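\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the Arity of the Maximum Operator\\ for Piecewise Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
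In this work, a normal form is proved for finite compositions of analytic mappings and the maximum operator. In $n$ variables, every such function is locally a signed sum of maxima of $O(n^43^n)$ analytic functions each, however deep the composition and however degenerate its pieces. For polynomial mappings, the representation holds on a whole cube and uses only polynomials, with the same bound for all degrees. This is a nonlinear counterpart of the theorem of Wang and Sun, by which maxima of $n+1$ affine functions span the piecewise linear functions. The number $n+1$ remains correct locally for $n\le2$. However, it fails for every $n\ge16$, and $3n/2-O(\log n)$ arguments can be necessary. On singular semi-analytic domains there is no bound in terms of the dimension of the domain, even for curves. The upper bound rests on approximate syzygies in regular local rings, and the lower bounds on a parity obstruction along arcs.
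\end{abstract}

\section{Introduction}
We consider functions of the form
\[f=f_m\circ\cdots\circ f_1:\Omega\to\R,\]
where $\Omega\subseteq\R^n$ is a compact cube and each layer $f_i$ is either an analytic mapping or a mapping whose coordinates are maxima of some of its inputs. We call them \emph{piecewise analytic}. They include the losses of neural networks that mix ReLU units and max-pooling with products, normalization and attention. Deng, Li and Li \cite{DLL} proved a convergence lemma for this class and described its stationary points, working with a canonical form in which absolute values are nested arbitrarily deep. We ask how much of the maximum operator the class really needs: can one use a single layer of maxima, each with a number of arguments that depends only on $n$?

For affine layers the answer is known. Wang and Sun \cite{WS} showed that every continuous piecewise linear function on $\R^n$ is a signed sum of maxima of $n+1$ affine functions, and $n+1$ is optimal \cite{HBDS,KMPS}. Their theorem underlies the depth bounds for ReLU networks in \cite{ABMM,BBHSY}. Recently Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY} proved that two hidden layers always suffice. Together with Lemma~\ref{lem:normal} below, their result shows that absolute values nested twice are locally enough for piecewise analytic functions as well. It gives no information on a single layer. Piecewise polynomials on \emph{polyhedral} partitions are represented by powers of maxima of affine functions in \cite{PP}.

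The Wang--Sun theorem comes from the fact that affine functions form a space of dimension $n+1$. Treating monomials as new variables, one gets the bound $\binom{n+D}{n}$ for maxima of polynomials of degree $D$, and no bound for analytic functions. We know of no earlier bound independent of the degree. The closest result of that kind concerns sets: by the theorem of Br\"ocker and Scheiderer \cite{Bro,Sch}, any system of strict polynomial inequalities in $\R^n$ is equivalent to a system of $n$ such inequalities (see \cite{ABR} for analytic versions). It preserves signs but not sizes, so it does not yield identities between functions.

Call a maximum of at most $k$ analytic functions a \emph{$k$-maximum}. We say that $f$ has \emph{arity at most $k$} on a set if it equals a finite linear combination of $k$-maxima there. The coefficients can always be taken to be $\pm1$. Our main result is the following.

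\begin{theorem}[Bounded arity]\label{thm:main}
Every piecewise analytic function $f$ on a cube $\Omega\subseteq\R^n$ has arity at most $78\,n^43^n$ near each point of $\Omega$. If the analytic layers of $f$ are analytic on their whole Euclidean spaces, the same bound holds on all of $\Omega$. If they are polynomial, the arguments of the maxima can moreover be taken to be polynomials.
\end{theorem}

Less formally, both the depth of the composition and the degree of its pieces can be traded for the number of summands. Let $a(n)$ be the least $k$ such that every piecewise analytic function of $n$ variables has arity at most $k$ near each point. Since at most $n+1$ generic functions tie at a point, one may expect that $a(n)=n+1$. This is false.

\begin{theorem}[Lower bounds]\label{thm:lower}
We have $a(n)\ge n+1$ for all $n$. For $n\ge16$,
\[a(n)\ge n+2\qquad\text{and}\qquad a(n)\ge\tfrac32n-\tfrac32\log_2n-2.\]
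If cubes are replaced by compact semi-analytic sets, the arity is unbounded already on sets of dimension one. In each case the witness is a maximum of polynomials, and the bound persists when linear combinations of $k$-maxima are replaced by arbitrary analytic functions of $k$-maxima.
\end{theorem}

In the lowest dimensions the expected value is correct.

\begin{theorem}[The line and the plane]\label{thm:plane}
$a(1)=2$ and $a(2)=3$.
\end{theorem}

The main idea for Theorem~\ref{thm:main} is to write the indicator of $\{(x,\tau):\tau<\max_ig_i(x)\}$ as a polynomial of bounded degree in indicators of sets $\{\tau<h(x)\}$, and then to integrate in $\tau$. Such indicators can read the sign of an analytic function, but only where that function is not too small. A length count shows that any $3^n+1$ functions satisfy an approximate linear relation whose coefficients can be read at a much coarser precision. Once the signs of the coefficients are known, some sign patterns are excluded, and this bounds the degree. Iterating produces an unbounded number of precisions, but their exponents decrease geometrically. Hence functions from different precisions can be multiplied together and read in one step.

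Several tools are borrowed. Filtering piecewise constant functions by their degree in Heaviside functions goes back to Varchenko and Gelfand \cite{VG}. The passage from excluded patterns to low degree is the algebraic proof of Sauer's lemma \cite{Smo}. Removing thin error regions by a vote is in the spirit of \cite{LSYZ}. The obstruction behind Theorem~\ref{thm:lower} is a truncated version of the \emph{fans} of real algebra \cite{ABR}.

Section~\ref{sec:pre} fixes notation and collects known results. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} by two examples. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:plane} in Section~\ref{sec:plane}. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:pre}
Results quoted from the literature are stated as propositions.

\subsection*{Sets and functions}
We write $[P]$ for the number that is $1$ if the statement $P$ holds and $0$ otherwise. For nonnegative functions, $F\lesssim G$ on a set means that $F\le CG$ there for some constant $C$. A set or mapping is \emph{globally subanalytic} if it is first-order definable from polynomials and restrictions of analytic functions to compact cubes.

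\begin{proposition}[\cite{DM}]\label{prop:dim}
The dimension of a globally subanalytic set does not increase under closure or under globally subanalytic mappings. If such a set maps to one of dimension at most $a$, with fibers of dimension at most $b$, then its dimension is at most $a+b$. A globally subanalytic subset of $\R^N$ of dimension less than $N$ is nowhere dense.
\end{proposition}

\subsection*{Rings of functions}
Let $\A$ be either the ring $\R[x_1,\dots,x_n]$ or the ring of functions analytic on some neighborhood of the cube $\Omega$.

\begin{proposition}[\cite{Fri,Mat}]\label{prop:alg}
The ring $\A$ is Noetherian. A localization of a regular local ring at a prime ideal is regular. The associated graded ring of a regular local ring of dimension $e$ is a polynomial ring in $e$ variables over the residue field. An Artinian local ring containing $\R$ contains a field that maps isomorphically onto its residue field.
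\end{proposition}

For $x^*\in\Omega$, consider the localization $A=\{g/h:g,h\in\A,\ h(x^*)\ne0\}$. Its maximal ideal is generated by the $n$ functions $x_i-x_i^*$, and a flag of affine subspaces through $x^*$ gives a chain of primes of length $n$. So $A$ is a regular local ring of dimension $n$. Its elements are analytic near $x^*$. The zero ring is given dimension $-1$.

\subsection*{Plane curves}
Let $\R\{x,y\}$ be the ring of analytic germs at $0\in\R^2$. The \emph{order} of a germ is the lowest degree in its Taylor series.

\begin{proposition}[\cite{Rui,ABR}]\label{prop:curve}
Near $0$, the zero set of a nonzero germ consists, apart from $0$, of finitely many half-branches, which cut a small disc into sectors. The germs vanishing on a half-branch $\gamma$ are the multiples of an irreducible germ $p_\gamma$. The zero set of $p_\gamma$ has exactly two half-branches, and $p_\gamma$ changes sign across each.
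\end{proposition}

\begin{proposition}[Thom's lemma, \cite{BCR}]\label{prop:thom}
Given two distinct real roots of a univariate polynomial of degree $e$, some derivative of order $j$, with $1\le j<e$, has different signs (in $\{-1,0,1\}$) at the two roots.
\end{proposition}

\section{Necessity of Wide Maxima}\label{sec:lower}
Both examples in this section use the same obstruction. A \emph{character} of $E=\{\pm1\}^M$ is a product of some of the coordinates. Distinct characters are orthogonal.

\begin{lemma}\label{lem:parity}
Let $\gamma_\eps(t)$, $\eps\in E$, be arcs in $\R^n$ tending to $0$ as $t\downarrow0$. Let $b_0=1,b_1,\dots,b_L$ be analytic germs with the following properties.
\begin{enumerate}
\item Along $\gamma_\eps$, the germ $b_l$ has sign $\chi_l(\eps)$, where $\chi_l$ is a character, and $b_{l+1}=o(b_l)$.
\item For every analytic germ $h$ there is $c(h)\in\R^{L+1}$ such that $h=\sum_lc_l(h)b_l+o(b_L)$ along every arc.
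\item $\chi_L$ is a coordinate of $E$ that occurs in no other $\chi_l$.
\end{enumerate}
Let $J\subseteq\{1,\dots,L\}$ contain $L$ and have $k$ elements. Suppose that $\chi=\prod_{l\in J}\chi_l$ is not a product of fewer than $k$ of $\chi_0,\dots,\chi_L$. Then $f=\max(\{0\}\cup\{b_l:l\in J\})$ does not agree near $0$, on the union of the arcs, with any function $\Phi(M_1,\dots,M_r)$ in which the $M_i$ are $k$-maxima and $\Phi$ is analytic.
\end{lemma}

\begin{proof}
Suppose a function $F$ has an expansion $\sum_lc_l^\eps(F)b_l+o(b_L)$ along each $\gamma_\eps$. The coefficients are unique by property 1. Define
\[\Lambda(F)=\sum_{\eps\in E}\chi(\eps)\,c_L^\eps(F).\]

First, $\Lambda(f)\ne0$. Indeed, $c_L^\eps(f)$ is $1$ if $\chi_L(\eps)=1$ and $\chi_l(\eps)=-1$ for all other $l\in J$, and it is $0$ otherwise. No nonempty product of the $\chi_l$, $l\in J$, is trivial, since deleting it would shorten $\chi$. So such $\eps$ exist, and $\chi$ takes the same value at all of them.

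Second, $\Lambda(M)=0$ for a $k$-maximum $M=\max_ip_i$. We may assume that the vectors $c(p_i)$ are distinct, because deleting repetitions does not change the expansions of $M$. The sign of $p_i-p_j$ along $\gamma_\eps$ is then $\pm\chi_l(\eps)$, where $l$ is the first index at which $c(p_i)$ and $c(p_j)$ differ. Thus the indicator that $p_i$ is largest along $\gamma_\eps$ is a product of at most $k-1$ factors $(1\pm\chi_l(\eps))/2$. It is orthogonal to $\chi$, and $c_L^\eps(M)$ is a linear combination of these indicators.

Finally, let $F=\Phi(M_1,\dots,M_r)$, and let $\eps,\eps'$ differ only in the coordinate $\chi_L$. Then $\chi(\eps')=-\chi(\eps)$. Choose arguments $p_i,p_i'$ of $M_i$ with $c(p_i)=c^\eps(M_i)$ and $c(p_i')=c^{\eps'}(M_i)$. These two vectors are lexicographic maxima for orders that differ only in the last position, so only their last entries can differ. We have $c^\eps(F)=c(\Phi(p))$ and $c^{\eps'}(F)=c(\Phi(p'))$. With $\lambda_i=\partial_i\Phi(M_1(0),\dots,M_r(0))$, the mean value theorem applied to $\Phi(p)-\Phi(p')$ gives
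\[c_L^\eps(F)-c_L^{\eps'}(F)=\sum_i\lambda_i\bigl(c_L^\eps(M_i)-c_L^{\eps'}(M_i)\bigr).\]
Hence $\Lambda(F)=\sum_i\lambda_i\Lambda(M_i)=0\neq\Lambda(f)$.
\end{proof}

The first example shows that Theorem~\ref{thm:main} needs more of the domain than its dimension.

\begin{example}\label{ex:curve}
For $\eps\in\{\pm1\}^n$ let
\[\gamma_\eps(t)=(\eps_1t^n,\eps_2t^{n+1},\dots,\eps_nt^{2n-1}),\qquad0\le t\le1.\]
Quadratic terms are $O(t^{2n})$ along these arcs. So Lemma~\ref{lem:parity} applies with $b_l=x_l$, $\chi_l=\eps_l$ and $k=L=n$. Therefore $\max\{0,x_1,\dots,x_n\}$ needs arity $n+1$ on the union of the arcs, which is a compact semi-algebraic curve. In particular, $a(n)\ge n+1$.
\end{example}

In the second example, most variables carry two independent signs.

\begin{example}\label{ex:cube}
Let $p\ge2$ and $1\le q\le2^{p-1}$. We use $n=p+q$ variables $x_1,\dots,x_p,y_1,\dots,y_q$. Take distinct vectors $\beta_1,\dots,\beta_q\in\{0,1\}^p$ of odd weight and a large odd integer $D$. Let
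\[\alpha_j=\beta_j+(10^j,2c_j,0,\dots,0),\]
where the integer $c_j\ge0$ makes the entries of $\alpha_j$ sum to $D$. The first entry of $\alpha_i+\alpha_j$ determines $\{i,j\}$. Put $g_j=y_j^2-x^{\alpha_j}$ and
\[f=\max\{0,\ g_1,\dots,g_q,\ y_1y_2,\ y_3y_4,\ \dots\},\]
where the last argument is $y_q$ if $q$ is odd. There are $k=q+\lceil q/2\rceil$ nonzero arguments. We show that $f$ needs arity $k+1$ near $0$.

Choose $w_1,\dots,w_p\in(1,1+\frac1{8D})$ linearly independent over $\mathbb Q$. For $(\zeta,\eps)\in\{\pm1\}^{2q}$, define an arc by
\[x_i=t^{w_i},\qquad y_j=\zeta_j\,t^{\langle\alpha_j,w\rangle/2}\bigl(1+\eps_jt^{1/4}\bigr)^{1/2}.\]
Along it, $g_j=\eps_jt^{\langle\alpha_j,w\rangle+1/4}$.

Give $x_i$ weight $1$ and $y_j$ weight $D/2$. Apart from the $y_j^2$, the monomials of weight at most $D$ have the forms $x^u$, $y_jx^u$ and $y_iy_j$ with $i\ne j$. Their orders in $t$ are the inner products of $w$ with
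\[u,\qquad u+\alpha_j/2,\qquad(\alpha_i+\alpha_j)/2.\]
These vectors are pairwise distinct. Indeed, only those of the second kind have a non-integer sum of entries, and they determine $j$ modulo $\mathbb Z^p$. Those of the third kind lie outside $\mathbb Z^p$ and determine $\{i,j\}$.

So these monomials have distinct orders, all below $D+\frac18$. The $g_j$ have distinct orders in $(D+\frac14,D+\frac38)$. Every analytic germ is a linear combination of these monomials and the $g_j$, plus a germ whose monomials have weight at least $D+\frac12$. The latter is $O(t^{D+1/2})$.

List the monomials above and the $g_j$ by increasing order as $b_0,\dots,b_L$. Properties 1--3 of Lemma~\ref{lem:parity} hold, and the characters that occur are $1$, $\zeta_j$, $\zeta_i\zeta_j$ and $\eps_j$. The arguments of $f$ give $\chi=\prod_j\zeta_j\eps_j$, which needs $q+\lceil q/2\rceil$ such factors. Hence
\[a(p+q)\ge q+\lceil q/2\rceil+1.\]
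\end{example}

To finish the proof of Theorem~\ref{thm:lower}, let $n\ge16$, let $p$ be least with $p+2^{p-1}\ge n$, and put $q=n-p$. Then $5\le p<\log_2n+2$, which gives the second displayed bound. Also $n\ge3p+1$: this is clear for $p=5$, and follows from $n>p-1+2^{p-2}$ for $p\ge6$. Thus $\lceil q/2\rceil>p$, and $a(n)\ge n+2$.

\section{Proof of the Bounded Arity Theorem}\label{sec:main}
The proof of Theorem~\ref{thm:main} has three steps. We first reduce to a single maximum. We then show that any number of imprecise sign tests can be simulated by polynomials of bounded degree in other such tests. Finally, we turn this into an exact identity. The constants are
\[m=3^n+1,\qquad K_0=(n+1)m,\qquad K_1=3(2n+1)K_0+2n+2.\]

\subsection{From Compositions to a Single Maximum}
The first step is an analytic version of a classical normal form \cite{HI}.

\begin{lemma}\label{lem:normal}
Near each point, a piecewise analytic function is a difference of two maxima of finitely many analytic functions. If the analytic layers are defined everywhere, this holds on $\Omega$. If they are polynomial, it holds on $\Omega$ with polynomials.
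\end{lemma}

\begin{proof}
We induct on the number of layers. A sum of maxima is a maximum, so the identity
\[\max_j(M_j-M_j')=\max_j\Bigl(M_j+\sum_{l\ne j}M_l'\Bigr)-\sum_lM_l'\]
handles a layer of maxima. A coordinate of an analytic layer has the form $\Phi(M_1,\dots,M_r)$ with $M_j=\max_ig_{ji}$. There is a compact box, near which $\Phi$ is analytic, that contains all values of the tuples $(g_{1i_1},\dots,g_{ri_r})$. To arrange this in the local case, first discard the $g_{ji}$ that are not maximal at the base point. For large $C$, the function $\Psi(z)=\Phi(z)+C\sum_jz_j$ increases in each variable on the box. Then
\[\Phi(M_1,\dots,M_r)=\max_{i_1,\dots,i_r}\Psi(g_{1i_1},\dots,g_{ri_r})-C\sum_jM_j.\qedhere\]
\end{proof}

For the local assertion we may pass to a small cube around the point. So it suffices to write $\max\{g_1,\dots,g_N\}$, with $g_i\in\A$, as a linear combination on $\Omega$ of maxima of at most $78\,n^43^n$ elements of $\A$.

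\subsection{Sign Tests and Their Simulation}
In this subsection, functions belong either to $\A$ or to its localization $A$ at a point $x^*$. In the first case we work on $\Omega$. Whenever we use $A$, all sets are intersected with a small closed cube centered at $x^*$, which may be shrunk finitely many times.

\begin{definition}
A \emph{scale} is a function $\sigma=\max_l|r_l|$, given by finitely many elements $r_l$ of the ring. The \emph{ideal of $\sigma$} is the ideal generated by the $r_l$. A \emph{test of scale $\sigma$} is a pair $(u,\sigma)$ with $u$ in the ring.

Let $\bu=((u_i,\sigma_i))_{i\le L}$ be a list of tests. An \emph{answer} $s\in\{\pm1\}^L$ is \emph{valid at $x$} if
\[s_iu_i(x)\ge-\sigma_i(x)\quad\text{for all }i.\]
The \emph{cell} of $s$ is the set of points at which $s$ is valid.
\end{definition}

Thus a valid answer reports the sign of $u_i$ when $|u_i|>\sigma_i$, and is arbitrary otherwise. Products and maxima of scales are scales.

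\begin{definition}
A \emph{simulation} of $\bu$ on a set $T$ consists of a list of tests $\bw$ and real polynomials $\psi_s$, $s\in\{\pm1\}^L$, in the answers to $\bw$, such that
\begin{itemize}
\item $\sum_s\psi_s=1$ identically, and
\item if $x\in T$, the answer $t$ to $\bw$ is valid at $x$, and $\psi_s(t)\ne0$, then $s$ is valid at $x$.
\end{itemize}
We call $\bu$ \emph{$(k,\sigma)$-simulable on $T$} if there is a simulation in which all tests of $\bw$ have scale $\sigma$ and all $\psi_s$ have degree at most $k$.
\end{definition}

We will use two simple rules.

\emph{Rescaling.} If $\sigma\le C\sigma'$ on $T$, a valid answer to $(Cw,\sigma)$ is valid for $(w,\sigma')$. So a list that is $(k,\sigma')$-simulable on $T$ is also $(k,\sigma)$-simulable on $T$.

\emph{Gluing.} Let $\varphi_\nu$ be finitely many polynomials of degree at most $k'$ in the answers to tests of scale $\sigma$, with $\sum_\nu\varphi_\nu=1$. Suppose that $\varphi_\nu(t)\ne0$, for $t$ valid at $x\in T$, implies $x\in T_\nu$. If $\bu$ is $(k,\sigma)$-simulable on each $T_\nu$, by polynomials $\psi_s^\nu$, then it is $(k+k',\sigma)$-simulable on $T$, by $\sum_\nu\varphi_\nu\psi_s^\nu$. In particular, the $\varphi_\nu$ may be a simulation of another list, and the $T_\nu$ the intersections of its cells with $T$.

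\begin{lemma}[General position]\label{lem:generic}
Given finitely many tests $(u_i,\sigma_i)$ and $\eps>0$, there are $\eta\in(0,1]$ and $u_i'$ in the ring such that $|u_i'-u_i|\le\eps\sigma_i$ and, at every point, $|u_i'|\ge\eta\sigma_i$ for all but at most $n$ indices $i$.
\end{lemma}

\begin{proof}
Let $r_i$ be the vector of functions defining $\sigma_i$, and put $u_i'=u_i+\langle\theta_i,r_i\rangle$. Fix a set $B$ of $n+1$ indices. Let $Y$ be the closure of the set of tuples
\[\left(\frac{(u_i(x),r_i(x))}{\|(u_i(x),r_i(x))\|_\infty}\right)_{i\in B},\qquad\text{where }\sigma_i(x)>0\text{ for all }i\in B.\]
It is compact, and $\dim Y\le n$ by Proposition~\ref{prop:dim}. For $y\in Y$, the equations $\langle(1,\theta_i),y_i\rangle=0$, $i\in B$, define a set of parameters $\theta$ that is empty or has codimension $n+1$. So the parameters that solve them for some $y\in Y$ form a nowhere dense set.

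Choose a small $\theta$ outside these sets for all $B$. By compactness, there is $\eta\in(0,1]$ with $\max_{i\in B}|\langle(1,\theta_i),y_i\rangle|\ge\eta$ for all $B$ and $y$. Hence the inequalities $|u_i'|<\eta\sigma_i$, $i\in B$, never hold together.
\end{proof}

Call a list of scale $\sigma$ \emph{generic} if, at every point, $|u_i|\ge2\sigma$ for all but at most $n$ indices. Take $\eps=1/2$ in Lemma~\ref{lem:generic}. Then the tests $(2u_i'/\eta,\sigma)$ form a generic list, and its valid answers are valid for the original list. So, when simulating a list of one scale, we may assume it is generic.

\begin{lemma}[Excluded patterns]\label{lem:sauer}
Let $\bu$ be a generic list of scale $\sigma$, and let $Z\subseteq\{\sigma>0\}$. Suppose that for every set $B$ of $m$ indices there is $\eps\in\{\pm1\}^B$ such that no point of $Z$ satisfies $\eps_iu_i\ge\sigma$ for all $i\in B$. Then $\bu$ is $(K_0,\sigma)$-simulable on $Z$.
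\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of answers that are valid somewhere in $Z$. Split any $K_0$ indices into $n+1$ sets of size $m$, and concatenate their patterns into one pattern $\eps$. If $s$ is valid at $x\in Z$, genericity gives $s_iu_i(x)\ge2\sigma(x)$ throughout one of the $n+1$ sets. So $s$ differs from $\eps$ there.

Therefore $\prod_i(1+\eps_is_i)=0$ on $\Sigma$, the product being over the $K_0$ indices. This expresses any product of $K_0$ distinct variables, on $\Sigma$, by monomials of lower degree. Hence every function on $\Sigma$ is a polynomial of degree less than $K_0$. Take $\bw=\bu$, and let $\psi_s$ represent the function $t\mapsto[t=s]$ on $\Sigma$. Adding $1-\sum_s\psi_s$, which vanishes on $\Sigma$, to one of the $\psi_s$ gives a simulation.
\end{proof}

\begin{lemma}[Reading ratios]\label{lem:ratio}
Let $F$ be a finite subset of the ring and $\sigma$ a scale. There is a list of scale $\sigma$ such that, for each $h\in F$, any cell containing a point with $h\ge2\sigma>0$ lies in $\{h\ge\sigma\}$.
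\end{lemma}

\begin{proof}
Use the tests $(4h\pm6r_l,\sigma)$, where $\sigma=\max_l|r_l|$. At a point with $h\ge2\sigma>0$, all tests for $h$ must be answered $+1$. On the whole cell we then have $4h-6\sigma\ge-\sigma$.
\end{proof}

The next lemma reads a product of signs with a single test.

\begin{lemma}[Merging]\label{lem:merge}
Let $T\subseteq\{\sigma>0\}$, and suppose $\bu$ has a simulation $(\psi_s)$ on $T$ using tests $(w_l,\sigma_l)$. Call a set $B$ of these tests a \emph{block} if $\sigma\lesssim\prod_{l\in B}\sigma_l$ on $T$. Suppose each monomial of each $\psi_s$ is a product of at most $k$ monomials $\prod_{l\in B}t_l$ with $B$ a block. Then $\bu$ is $((2n+1)k,\sigma)$-simulable on $T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:generic}, with $\eps=1$, to $2n+1$ copies of the list. We obtain functions $w_l^j$, $1\le j\le2n+1$. Call $j$ \emph{good} at $x$ if $|w_l^j(x)|\ge\eta\sigma_l(x)$ for all $l$. At each point at least $n+1$ copies are good.

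For every $j$ and every block $B$, introduce the test $(C\prod_{l\in B}w_l^j,\sigma)$. If $C$ is large and $j$ is good at $x\in T$, its only valid answer is the product of the signs of the $w_l^j(x)$, $l\in B$. Moreover, the signs of the $w_l^j(x)$, with zero counted as positive, form a valid answer to the tests $(w_l,\sigma_l)$.

Fix one factorization into blocks for each monomial that occurs. Let $\psi_s^j$ be obtained from $\psi_s$ by replacing each block with the answer to its $j$th test. Then $\deg\psi_s^j\le k$, and $\sum_s\psi_s^j=1$ because the replacement is linear. If $j$ is good at $x\in T$ and $\psi_s^j$ is nonzero on a valid answer, then $s$ is valid at $x$. Now define
\[\Psi_s=\sum\ \prod_{j=1}^{2n+1}\psi^j_{s^j},\]
where the sum is over all tuples $(s^1,\dots,s^{2n+1})$ with coordinatewise majority $s$. The $\Psi_s$ sum to $1$. In a nonzero term, at least $n+1$ of the $s^j$ are valid, so each coordinate of $s$ agrees with that of some valid answer. Validity is a coordinatewise condition, so $s$ is valid.
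\end{proof}

\subsection{Approximate Syzygies and Change of Scale}
We now work in the local ring $A$. The following lemma is where its regularity enters.

\begin{lemma}\label{lem:syz}
Let $\fa$ be a proper ideal of $A$, let $\fp$ be a minimal prime over $\fa$, and let $u_1,\dots,u_m\in A$. There are $h_1,\dots,h_m\in A$, not all zero, such that every nonzero $h_i$ lies outside $\fa A_\fp$ and
\[h_1u_1+\cdots+h_mu_m\in\fa^3.\]
\end{lemma}

\begin{proof}
The ring $R=A_\fp$ is regular of dimension $e\le n$, and $\fb=\fa R$ has finite colength $\lambda\ge1$. We claim that $\fb^3$ has colength at most $3^e\lambda$. Pass to ideals of initial forms in the associated graded ring, and then to initial ideals for a monomial order. Both steps preserve colength. If $\fb$ becomes the monomial ideal $J$, then $\fb^3$ becomes an ideal containing $J^3$. A monomial $z^\alpha$ lies in $J^3$ whenever $z^{\lfloor\alpha/3\rfloor}\in J$. This proves the claim.

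By Proposition~\ref{prop:alg}, $R/\fb^3$ contains a copy $\kappa$ of its residue field. Let $W$ be a $\kappa$-linear complement of $\fb/\fb^3$ in $R/\fb^3$, so $\dim_\kappa W=\lambda$. Since $m\lambda>3^e\lambda$, the linear mapping
\[W^m\to R/\fb^3,\qquad(h_i)\mapsto\sum_ih_iu_i,\]
has a nonzero vector in its kernel. Lift its entries to $R$, lifting zero to zero. The nonzero lifts lie outside $\fb$. Multiplying them by a suitable element of $A\setminus\fp$ puts them in $A$ and puts the sum in $\fa^3$.
\end{proof}

Lemma~\ref{lem:syz} gives two ways to pass to a coarser scale. The first takes a square root of the scale, when one is available.

\begin{lemma}\label{lem:root}
Let $\sigma$ and $d$ be scales with $d(x^*)=0$. Let $T$ be a set on which $d>0$ and $d^2\lesssim\sigma$. For every list $\bu$ of scale $\sigma$, there is a list $\bv$ of scale $d$ such that $\bu$ is $(K_0,\sigma)$-simulable on $T\cap X$ for every cell $X$ of $\bv$.
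\end{lemma}

\begin{proof}
Assume that $\bu$ is generic, and fix $c>0$ with $\sigma\ge cd^2$ on $T$. Let $\U$ be an ultrafilter on $\R^n$ that contains $T$ and converges to $x^*$. Then
\[\fa=\{h\in A:|h|\lesssim d\text{ on some member of }\U\}\]
is an ideal, and it is proper because $d(x^*)=0$. Choose generators $a_1,\dots,a_r$ of $\fa$ such that $|a_l|<d$ on a member of $\U$.

Apply Lemma~\ref{lem:syz} to $\fa$ and to each set of $m$ functions from $\bu$. Let $H$ be the finite set of all nonzero coefficients obtained. There is a constant $C$ such that, near $x^*$, each of the resulting relations satisfies
\begin{equation}\label{eq:rel}
\Bigl|\sum_ih_iu_i\Bigr|\le Cd^3\qquad\text{wherever }\max_l|a_l|\le2d.
\end{equation}
Fix $K>C/c$. No $h\in H$ belongs to $\fa$, and $\U$ is an ultrafilter. So there are signs $\eps_h$ such that $\U$ contains the set
\[P_\U=\{x\in T:|a_l|<d\text{ for all }l,\ \ \eps_hh\ge2Kd\text{ for all }h\in H\}.\]

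Finitely many of the sets $P_\U$ cover $T$ near $x^*$. Otherwise their complements, the set $T$ and the neighborhoods of $x^*$ would all lie in one ultrafilter $\U$, contradicting $P_\U\in\U$. Let $\bv$ be given by Lemma~\ref{lem:ratio} for the scale $d$ and all the functions $\pm a_l$ and $\eps_hh/K$ attached to these finitely many ultrafilters.

Let $X$ be a cell of $\bv$ with $Z=T\cap X$ nonempty. Then $Z$ meets one of the chosen sets $P_\U$. By Lemma~\ref{lem:ratio}, the corresponding functions satisfy $\eps_hh\ge Kd$ on $Z$. They also satisfy $|a_l|<2d$ on $Z$, since otherwise $|a_l|\ge d$ on all of $X$.

Now take $m$ indices and their relation. Put $\eps_i=\eps_{h_i}$ if $h_i\ne0$, and $\eps_i=1$ otherwise. At a point of $Z$ with $\eps_iu_i\ge\sigma$ for all these indices, we would have
\[\sum_ih_iu_i\ge Kd\sigma\ge Kcd^3>Cd^3,\]
contrary to \eqref{eq:rel}. So Lemma~\ref{lem:sauer} applies.
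\end{proof}

The second way applies to a radical ideal, and it lowers the dimension.

\begin{lemma}\label{lem:drop}
Let $d$ be a scale whose ideal $\fq$ is proper and radical, and let $\bu$ be a list of scale $d$. There are a scale $d'\ge d$, whose ideal $\fq'$ satisfies $\dim A/\fq'<\dim A/\fq$, and a list $\bv$ of scale $d'$, such that $\bu$ is $(K_0,d)$-simulable on $X\cap\{d>0\}$ for every cell $X$ of $\bv$.
\end{lemma}

\begin{proof}
Assume that $\bu$ is generic. For each minimal prime $\fp$ over $\fq$, apply Lemma~\ref{lem:syz} to $\fq$, $\fp$ and each set of $m$ functions from $\bu$. Let $H_\fp$ be the set of nonzero coefficients obtained. Since $\fq A_\fp=\fp A_\fp$, they all lie outside $\fp$. Let $e_\fp\notin\fp$ be their product, multiplied by a positive constant so small that $2|e_\fp|\le|h|$ for all $h\in H_\fp$. Put
\[d'=\max\bigl\{d,\ \max_\fp|e_\fp|\bigr\}.\]
Its ideal contains $\fq$ and lies in no minimal prime over $\fq$, so the dimension drops.

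Let $\bv$ consist of the tests $(u_i,d')$ and the tests given by Lemma~\ref{lem:ratio} for the scale $d'$ and the functions $\pm h$, $h\in\bigcup_\fp H_\fp$. Let $X$ be a cell and $Z=X\cap\{d>0\}$. If $d'=d$ throughout $Z$, the answers to the $(u_i,d')$ that define $X$ are valid for $\bu$ on $Z$. Then constant polynomials give a simulation.

Otherwise, $d'=|e_\fp|>0$ at some point of $Z$, for some $\fp$. By Lemma~\ref{lem:ratio}, each $h\in H_\fp$ has constant sign on $Z$ and satisfies $|h|\ge d$ there. Take $m$ indices and their relation for $\fp$, and let $\eps_i$ be the sign of $h_i$ on $Z$, or $1$ if $h_i=0$. If $\eps_iu_i\ge d$ for all these indices at a point of $Z$, then $\sum_ih_iu_i\ge d^2$ at that point. This is impossible near $x^*$, because the sum lies in $\fq^3$ and $d(x^*)=0$. So Lemma~\ref{lem:sauer} applies.
\end{proof}

\subsection{Simulation in Bounded Degree}

\begin{lemma}\label{lem:local}
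Let $\sigma$ be a scale over $A$ with ideal $I$, and let $\delta=\dim A/I$. Every list $\bu$ of scale $\sigma$ is $((\delta+1)K_1,\sigma)$-simulable on $\{\sigma>0\}$ near $x^*$.
\end{lemma}

\begin{proof}
We induct on $\delta$. If $\delta=-1$, then $\sigma(x^*)>0$. Any answer with $s_iu_i(x^*)\ge0$ for all $i$ is valid near $x^*$, so degree $0$ suffices.

Let $\delta\ge0$. Choose generators $r_l$ of $\sqrt I$, and put $d=\max_l|r_l|$ and $p=\sum_lr_l^2$. Near $x^*$ we have $d\le1$ and $d^2\le p\lesssim d^2$. We also have $d^{2^J}\lesssim\sigma\lesssim d$ for some $J\ge1$.

\emph{Step 1: comparing $\sigma$ with powers of $d$.} Apply Lemma~\ref{lem:generic} to $n+1$ copies of the test $(0,\sigma)$ and multiply by $2/\eta$. This gives $z_0,\dots,z_n\in A$ with $2\sigma\le\max_l|z_l|\lesssim\sigma$.

For $0<i<J$, let $\gamma_i$ be the indicator that all the tests $(p^{2^{i-1}}\pm z_l,\sigma)$ are answered $+1$. It is a polynomial of degree $2n+2$. Put $\gamma_0=1$ and $\gamma_J=0$. For valid answers and all $0\le i\le J$,
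\[\gamma_i=1\ \Longrightarrow\ \sigma\lesssim d^{2^i},\qquad\qquad\gamma_i=0\ \Longrightarrow\ d^{2^i}\lesssim\sigma.\]
The polynomials $\gamma_i-\gamma_{i+1}$, $0\le i<J$, sum to $1$. Suppose $\gamma_i-\gamma_{i+1}\ne0$ at a point with $\sigma>0$. Since $d\le1$, both possible cases place the point in
\[T_i=\{\sigma>0,\ \ C^{-1}d^{2^{i+1}}\le\sigma\le Cd^{2^i}\}\]
for a suitable constant $C$. By gluing, it suffices to simulate $\bu$ on each $T_i$, at scale $\sigma$, in degree $3(2n+1)K_0+\delta K_1$.

\emph{Step 2: descending through the scales.} Fix $i$, and put
\[\sigma_0=\sigma,\quad\sigma_1=d^{2^i},\quad\sigma_2=d^{2^{i-1}},\quad\dots,\quad\sigma_{i+1}=d.\]
Then $\sigma_{j+1}^2\lesssim\sigma_j$ on $T_i$. Starting from $\bu_0=\bu$, Lemma~\ref{lem:root} gives lists $\bu_1,\dots,\bu_{i+1}$ of scales $\sigma_1,\dots,\sigma_{i+1}$. Lemma~\ref{lem:drop} then gives a list $\bu_{i+2}$ of a scale $d'\ge d$. For each $j\le i+1$, the list $\bu_j$ is $(K_0,\sigma_j)$-simulable on the intersection of $T_i$ with the cell of any answer $t$ to $\bu_{j+1}$. Denote the polynomials by $\psi_s^{j,t}$, and say that the tests they use have \emph{level} $j$.

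Fix an answer $t_{i+2}$ to $\bu_{i+2}$, with cell $X$. The polynomials
\[\psi_s=\sum_{t_1,\dots,t_{i+1}}\psi_s^{0,t_1}\,\psi_{t_1}^{1,t_2}\cdots\psi_{t_{i+1}}^{i+1,t_{i+2}}\]
sum to $1$. If a term is nonzero on an answer valid at $x\in T_i\cap X$, then $t_{i+1},\dots,t_1,s$ are valid at $x$, one after another. So the $\psi_s$ simulate $\bu$ on $T_i\cap X$. Each of their monomials has degree at most $K_0$ in each level.

\emph{Step 3: merging the levels.} On $T_i$, a single test of level $0$ or $1$ is a block in the sense of Lemma~\ref{lem:merge}. So is any set with at most one test from each of the levels $2,\dots,i+1$, because the product of its scales is at least
\[d^{2^{i-1}+\cdots+2+1}\ge d^{2^i}\ge\sigma/C.\]
Every monomial therefore splits into at most $3K_0$ blocks. By Lemma~\ref{lem:merge}, $\bu$ is $(3(2n+1)K_0,\sigma)$-simulable on $T_i\cap X$.

By induction, $\bu_{i+2}$ is $(\delta K_1,d')$-simulable on $\{d'>0\}\supseteq T_i$. Since $\sigma\lesssim d'$, it is also $(\delta K_1,\sigma)$-simulable on $T_i$. Gluing over its cells $X$ gives the degree required in Step 1.
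\end{proof}

\begin{lemma}\label{lem:global}
Over $\A$, every list of scale $\sigma$ is $(nK_1+n,\sigma)$-simulable on $\{x\in\Omega:\sigma(x)>0\}$.
\end{lemma}

\begin{proof}
We may assume that $\sigma\not\equiv0$. At each $x^*\in\Omega$ we then have $\delta\le n-1$, so Lemma~\ref{lem:local} gives a simulation of degree at most $nK_1$ near $x^*$. Write each function tested in it as $g/h$, with $g,h\in\A$ and $h(x^*)=2$. Near $x^*$, a valid answer to $(g,\sigma)$ is valid for $(g/h,\sigma)$. So the tests can be taken over $\A$.

By compactness, there is $\lambda>0$ such that the part of $\Omega$ in any cube of side $3\lambda$ lies in one of these neighborhoods. Take $J$ with $\Omega\subseteq[-J\lambda,J\lambda]^n$, and $C\ge\max_\Omega\sigma/\lambda$. For $|j|<J$, let $\gamma_{i,j}$ be the indicator that $(C(x_i-j\lambda),\sigma)$ is answered $+1$. Put $\gamma_{i,-J}=1$ and $\gamma_{i,J}=0$. For valid answers, $\gamma_{i,j}\ne\gamma_{i,j+1}$ implies $(j-1)\lambda\le x_i\le(j+2)\lambda$. Now glue with the polynomials $\prod_{i=1}^n(\gamma_{i,j_i}-\gamma_{i,j_i+1})$, which sum to $1$ and have degree at most $n$.
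\end{proof}

\subsection{From Sign Tests Back to Maxima}
Let $G=\max\{g_1,\dots,g_N\}$ with $g_i\in\A$. Denote by $\mathcal H_k$ the space of functions on $\Omega\times\R$ that are polynomials of degree at most $k$ in functions $[\tau<h(x)]$ with $h\in\A$.

\begin{lemma}\label{lem:hypo}
The function $[\tau<G(x)]$ belongs to $\mathcal H_k$ for $k=(2n+1)(nK_1+n+1)$.
\end{lemma}

\begin{proof}
For nonempty $S\subseteq\{1,\dots,N\}$, put
\[\mu_S=\frac1{|S|}\sum_{i\in S}g_i,\qquad\rho_S=\max_{i\in S}|g_i-\mu_S|.\]
For $S'\subseteq S$ we have $|\mu_{S'}-\mu_S|\le\rho_S$ and $\rho_{S'}\le2\rho_S$. Since the numbers $g_i-\mu_S$, $i\in S$, sum to zero, the largest is at least $\rho_S/N$ and the smallest is at most $-\rho_S/N$.

Apply Lemma~\ref{lem:generic}, with $\eps=1/(2N)$, to $2n+1$ copies of the list of all tests $(g_i-\mu_S,\rho_S)$, $i\in S$. Fix one copy and denote its perturbed functions by $u_{S,i}$. Call the copy \emph{good} at $x$ if $|u_{S,i}(x)|\ge\eta\rho_S(x)$ for all $S$ and $i$. We construct $H\in\mathcal H_{nK_1+n+1}$ such that $H(x,\tau)=[\tau<G(x)]$ whenever the copy is good at $x$.

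If $\rho_S(x)>0$, then $\{i\in S:u_{S,i}(x)>0\}$ is a proper subset of $S$ that contains all maximizers of $g_i(x)$ over $S$. Start from $S_0=\{1,\dots,N\}$ and repeat this step until $\rho_S(x)=0$. We call the resulting sequence of sets the \emph{run} at $x$. Its last set satisfies $\mu_S(x)=G(x)$.

Consider any chain $c=(S_0\supsetneq\cdots\supsetneq S_r\ne\varnothing)$ with $r\ge1$, and write $\mu=\mu_{S_{r-1}}$ and $\rho=\rho_{S_{r-1}}$. Let $\bu_c$ be the list of the tests $(3u_{S_j,i}/\eta,\rho)$, for $j<r$ and $i\in S_j$. Let $s(c)$ be the answer that is $+1$ exactly when $i\in S_{j+1}$. Take a simulation of $\bu_c$ from Lemma~\ref{lem:global}, with tests $(w_l,\rho)$ and polynomials $\psi_s$. Let $\chi_c(x,\tau)$ be the value of $\psi_{s(c)}$ at
\[t_l=2\,[\tau<\mu(x)+w_l(x)]-1.\]
This answer is valid at $x$ whenever $|\tau-\mu(x)|\le\rho(x)$. Define
\[H=[\tau<\mu_{S_0}]+\sum_c\chi_c\cdot\bigl([\tau<\mu_{S_r}]-[\tau<\mu_{S_{r-1}}]\bigr).\]

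Suppose the copy is good at $x$, and the difference in parentheses is nonzero for a chain $c$. Then $\rho(x)>0$ and $|\tau-\mu(x)|\le\rho(x)$, so $t$ is valid. Also
\[|3u_{S_j,i}(x)/\eta|\ge3\rho_{S_j}(x)>\rho(x),\]
so the true signs form the only valid answer to $\bu_c$ at $x$. By the definition of a simulation, $\chi_c(x,\tau)$ is $1$ if $c$ is an initial part of the run at $x$, and $0$ otherwise. The sum thus telescopes along the run, and $H(x,\tau)=[\tau<G(x)]$.

Let $H_1,\dots,H_{2n+1}$ be the functions obtained from the copies. At every $(x,\tau)$, at least $n+1$ of them equal $[\tau<G(x)]$. Whatever real values the others take,
\[[\tau<G(x)]=\sum_{\substack{B\subseteq\{1,\dots,2n+1\}\\|B|>n}}\ \prod_{j\in B}H_j\prod_{j\notin B}(1-H_j).\qedhere\]
\end{proof}

A product of functions $[\tau<h]$ equals $[\tau<\min h]$. So Lemma~\ref{lem:hypo} gives an identity
\[[\tau<G(x)]=c_0+\sum_\nu c_\nu\Bigl[\tau<\min_{h\in B_\nu}h(x)\Bigr]\qquad\text{on }\Omega\times\R,\]
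with nonempty sets $B_\nu\subseteq\A$ of size at most $k$. Letting $\tau\to+\infty$ and $\tau\to-\infty$ shows that $c_0=0$ and $\sum_\nu c_\nu=1$. Subtracting $[\tau<0]$ from both sides and integrating over $\tau\in\R$, we get
\[G=\sum_\nu c_\nu\min_{h\in B_\nu}h=-\sum_\nu c_\nu\max_{h\in B_\nu}(-h).\]
Finally, $K_0\le\frac83n3^n$ and $K_1\le24n^23^n+4n$, so
\[k\le3n\,(24n^33^n+4n^2+2n)\le78\,n^43^n.\]
Together with Lemma~\ref{lem:normal}, this proves Theorem~\ref{thm:main}.

\section{Proof of the Sharp Bound in the Plane}\label{sec:plane}
In this section we prove Theorem~\ref{thm:plane}. The lower bounds are in Example~\ref{ex:curve}. We work with germs at $0$. The span of the $k$-maxima is closed under multiplication by an analytic germ $h$, because for a large constant $C$,
\[h\max_ig_i=\max_i\,(h+C)g_i-C\max_ig_i.\]
On the line, a piecewise analytic germ has one analytic piece on each side of $0$. So it has the form $g+h\max\{0,x\}$, and $a(1)=2$.

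In the plane, let $\mathcal M$ be the span of the $3$-maxima. For analytic $g,h,h'$, it contains
\begin{equation}\label{eq:three}
\max\{g,\min\{h,h'\}\}=\max\{g,h\}+\max\{g,h'\}-\max\{g,h,h'\}.
\end{equation}
Let $f$ be a piecewise analytic germ. By Lemma~\ref{lem:normal} and Proposition~\ref{prop:curve}, finitely many half-branches cut a small disc into sectors, on each of which $f$ equals an element of $\R\{x,y\}$. The \emph{jump} of $f$ across a half-branch $\gamma$ is the piece on its counterclockwise side minus the piece on its clockwise side. It is $\R\{x,y\}$-linear in $f$. By continuity, it is a multiple of $p_\gamma$.

Call $\gamma$ a \emph{kink} if the jump is nonzero, and call the order of $p_\gamma$ its \emph{multiplicity}. If $\varphi\in\mathcal M$ has jump $\pm p_\gamma$ across $\gamma$, we can remove the kink $\gamma$ by subtracting an analytic multiple of $\varphi$ from $f$. We remove all kinks in three stages.

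\emph{Singular kinks.} Let $\gamma$ be a kink of the largest multiplicity $e$, and suppose $e\ge2$. Let $p=p_\gamma$, and let $\gamma'$ be the other half-branch of $p$. We claim that some germ $q$ of order less than $e$ is positive on $\gamma$ and negative on $\gamma'$.

After a linear change of coordinates and multiplication by a unit, $p$ is a Weierstrass polynomial of degree $e$ in $y$. If $x$ has opposite signs on $\gamma$ and $\gamma'$, take $q=\pm x$. Otherwise the two half-branches give distinct roots of $p(x,\cdot)$ for small $x$ of one sign. For $1\le j<e$, the germ $\partial_y^jp$ has order less than $e$. So it is not a multiple of $p$, and it has a constant nonzero sign on each half-branch. By Proposition~\ref{prop:thom}, one of the germs $\pm\partial_y^jp$ is the required $q$.

Now $\varphi=\max\{0,\min\{p,q\}\}$ lies in $\mathcal M$ by \eqref{eq:three}. It has jump $\pm p$ across $\gamma$, and vanishes on both sides of $\gamma'$. Its other kinks lie in the zero sets of $q$ and $p-q$, so they have multiplicity less than $e$. Thus we can remove $\gamma$ while creating only kinks of lower multiplicity. After finitely many steps, all kinks have multiplicity one.

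\emph{Smooth kinks.} Choose linear coordinates in which no kink is tangent to an axis. Each kink $\gamma$ is then the graph of an analytic germ $\omega(x)$, with $\omega'(0)\ne0$, over one side of $x=0$. Let $\tilde\omega$ equal $\omega$ on that side and $0$ on the other. Then $\tilde\omega$ is $\max\{0,\omega\}$ or $\min\{0,\omega\}$, so $\varphi=\max\{y,\tilde\omega\}$ lies in $\mathcal M$. It has jump $\pm(y-\omega)$ across $\gamma$, and its other kinks lie on the axes. So we may assume that all kinks of $f$ lie on the axes.

\emph{The axes.} Subtracting analytic multiples of $|x|$ and $|y|$ removes the kinks on the two negative half-axes. Then $f$ equals one analytic germ $g$ outside the first quadrant, and another one inside it. Their difference vanishes on both positive half-axes, so it is a multiple of $xy$. Hence, for some analytic $h$,
\[f=g+h\,(x+|x|)(y+|y|)=g+h\,\bigl(xy+x|y|+y|x|+|xy|\bigr)\in\mathcal M.\]
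This proves Theorem~\ref{thm:plane}.

\section{Discussion and Open Problems}\label{sec:disc}
We have shown that one layer of maxima, with arity depending only on the number of variables, locally represents every piecewise analytic function. We have also shown that the arity sufficient for piecewise linear functions is not enough in high dimension. The following questions are left open.
\begin{enumerate}
\item The \emph{growth} of $a(n)$.

Our lower bound is linear and our upper bound is exponential. The only exponential loss in the proof is the number $3^n+1$ in Lemma~\ref{lem:syz}. We do not know whether $a(n)$ is bounded by a polynomial.

\item The \emph{first dimension} in which $a(n)>n+1$.

By Theorems~\ref{thm:lower} and~\ref{thm:plane}, it lies between $3$ and $16$. The argument of Section~\ref{sec:plane} depends on the structure of plane branches, and we do not know whether $a(3)=4$.

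\item \emph{Effective} and \emph{unbounded} versions.

Lemma~\ref{lem:root} uses compactness, so the proof gives no estimate on the number of summands or on the degrees of the polynomials that occur. Also, our polynomial identities hold on cubes. It would be interesting to know whether they can be made to hold on all of $\R^n$.
\end{enumerate}

\end{document}
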